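# A data-rate theorem for diverse nerves: the Lyapunov spectrum of a task sets the optimal speeds and rates

Claude

*Autonomous unpublished manuscript*

**Significance.** A nerve of fixed cross-section can deliver a few bits quickly or many bits slowly. How many of the bits that a task needs must be quick? We answer this question, in a limit of long delays and high precision, for tracking a smooth chaotic system and for balancing an unstable linear plant. In this limit the dynamics of the task determine how many layers the cheapest nerve has, how fast each layer is, and how much it carries.

**Abstract.** Nakahira, Liu, Sejnowski and Doyle proposed that diverse layers allow fast and accurate control despite speed-accuracy trade-offs (SATs) in nerves. In their model the division of a task into fast and slow parts is given. Here we derive it. A target follows a $C^2$ diffeomorphism of a compact manifold with an ergodic invariant measure. It is sensed to within $\varepsilon=2^{-(\beta+1)L}$ and must be tracked to within $\delta=2^{-\beta L}$, at all but a vanishing fraction of times as $L\to\infty$. The axons are noiseless, with delays proportional to $L$. We prove that, for each positive Lyapunov exponent $\chi_k$, the axons of delay at most $L/\chi_k$ must carry at least the $k$th Ledrappier–Young partial entropy. The strict forms of these inequalities are sufficient: for every $\beta>0$ with two axon classes, and for all sufficiently large $\beta$ with any number of classes. In the latter regime, the nerve of least area has axon radii proportional to the positive exponents and axon numbers proportional to their partial dimensions. The same inequalities govern worst-case feedback control of unstable linear plants.

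---

A bird chasing an insect must follow a motion in which some features can be anticipated well ahead and others change almost at once. Thick axons could report all of this promptly, but they take up space. Thin axons are economical, but their reports may be obsolete on arrival. What mixture does the chase require?

Nakahira, Liu, Sejnowski and Doyle [1] approached such questions by linking the SATs of axons to the error of a control loop. They showed that a fast reflex layer and an accurate planning layer can outperform two identical layers, and called the effect a diversity-enabled sweet spot (DESS). They proposed DESS as a general design principle, and it has become part of a broader program on control architecture [2, 3]. It also offers an answer to the anatomical question of why axons differ in caliber [4].

Two things are supplied to that model in advance. The disturbance comes divided into bumps and a trail, each with its own warning time, and the controller has one layer for each. A general nonlinear motion has no such division. Its unstable directions turn with the state, need not form smooth coordinates, and may be statistically dependent. Classical data-rate theorems [5–8] determine the total rate that such a task needs, but not how much of that rate must be fast.

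We show that the missing quantities are the partial entropies of Ledrappier and Young [9]. Each Lyapunov exponent sets a deadline, and the corresponding partial entropy is the rate that must meet it. The lower bounds apply to all controllers, and the matching constructions are layered.

## Results

### Connecting the nerve to the task

*The target.* Let $M\subset\mathbb R^d$ be a compact smooth manifold without boundary, $f:M\to M$ a $C^2$ diffeomorphism, and $\mu$ an ergodic invariant probability measure. The target is $x_t=f^t(x)$, with $x$ drawn from $\mu$. Distances are Euclidean and logarithms have base 2.

Let $\chi_1>\dots>\chi_p>0$ be the distinct positive Lyapunov exponents, with $p\ge1$, and put $\chi_{p+1}=0$. Zero exponents and singular measures are allowed. The entropy along the unstable manifolds belonging to $\chi_1,\dots,\chi_k$ is

$$
h_k=\sum_{i\le k}\gamma_i\chi_i ,\qquad h_0=0. \tag{1}
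$$

Here $\gamma_i$ is the partial dimension of $\mu$, which lies between zero and the multiplicity of $\chi_i$. The last partial entropy $h_p$ is the Kolmogorov–Sinai entropy [9].

*Component SATs.* A nerve has $m$ axon classes, with normalized delays $0<\tau_1<\dots<\tau_m$ and rates $R_j>0$. At time $s\ge0$, class $j$ accepts $\lfloor R_j(s+1)\rfloor-\lfloor R_js\rfloor$ bits. It delivers them $T_j=\lceil\tau_jL\rceil$ steps later.

As in [1, 2], both the speed and the rate of an axon are proportional to its radius. A class then occupies an area proportional to its rate divided by its delay. The nerve has area $(\lambda+o(1))/L$, where

$$
\lambda=\sum_j R_j/\tau_j . \tag{2}
$$

*System SATs.* Fix $\beta>0$ and set $\delta=2^{-\beta L}$ and $\varepsilon=2^{-(\beta+1)L}$. Thus $2^L$ is the permitted amplification of sensor error. The sender observes $y_t\in\mathbb R^d$ with $|y_t-x_t|\le\varepsilon$. The noise is otherwise arbitrary.

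A controller computes the bits sent at time $s$ from $y_0,\dots,y_s$, and an output $\hat x_t$ from the bits delivered by time $t$. Any measurable rules are allowed. The nerve is **$\beta$-feasible** if there are controllers, one for each $L$, such that

$$
\sup_{\text{noise}}\ \limsup_{n\to\infty}\frac1n\sum_{t<n}\Pr\{|\hat x_t-x_t|>\delta\}\longrightarrow0
\quad\text{as }L\to\infty. \tag{3}
$$

**Table 1. Parameters of the model.**

| Parameter | Description |
|---|---|
| $\chi_i,\ \gamma_i$ | Positive Lyapunov exponent and its partial dimension |
| $h_k$ | Partial entropy of the $k$ largest exponents |
| $\varepsilon,\ \delta$ | Sensor error and tracking tolerance |
| $L=\log(\delta/\varepsilon)$ | Permitted amplification, in bits |
| $\tau_jL,\ R_j$ | Delay and rate of axon class $j$ |
| $\lambda$ | Normalized area of the nerve |

### A data-rate theorem for diverse nerves

**Theorem 1.**

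**(a)** *If a nerve is $\beta$-feasible for some $\beta>0$, then*

$$
\sum_{j:\ \tau_j\le1/\chi_k}R_j\ \ge\ h_k,\qquad k=1,\dots,p. \tag{4}
$$

*This holds even if the controller need only work for independent noise that is uniform on a centered cube of side $\varepsilon/\sqrt d$.*

**(b)** *There is a finite $\beta_0$, depending only on $(M,f,\mu)$, such that every nerve with*

$$
\sum_{j:\ \tau_j<1/\chi_k}R_j\ >\ h_k,\qquad k=1,\dots,p, \tag{5}
$$

*is $\beta$-feasible for all $\beta\ge\beta_0$. If $m\le2$ or $p\le2$, it is $\beta$-feasible for all $\beta>0$.*

For a reflex layer and a planning layer, the theorem has a simple form at every $\beta$. Suppose that $\tau_1<1/\chi_1$ and $1/\chi_k<\tau_2<1/\chi_{k+1}$, with $1\le k<p$. The feasible rates are then, up to the boundary,

$$
R_1>h_k,\qquad R_1+R_2>h_p .
$$

The reflex pays for motion along the fast unstable manifolds, and the planner can supply the rest. Splitting the task adds nothing to the total rate.

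### Optimal nerve composition

Let $R(v)=\sum_{1/\tau_j\ge v}R_j$ be the rate available at speeds of at least $v$. Let $h(v)=\sum_{\chi_i\ge v}\gamma_i\chi_i$.

**Corollary.** *Every $\beta$-feasible nerve satisfies*

$$
\lambda=\sum_i\gamma_i\chi_i^2+\int_0^\infty|R(v)-h(v)|\,dv. \tag{6}
$$

*If $\beta\ge\beta_0$ or $p\le2$, the infimum of $\lambda$ over $\beta$-feasible nerves is $\sum_i\gamma_i\chi_i^2$.*

*Proof.* Eq. 4 gives $R(v)\ge h(v)$ for all $v>0$. The integrals of these two functions are $\lambda$ and $\sum_i\gamma_i\chi_i^2$. To approach the infimum, take $\tau_i$ slightly below $1/\chi_i$ and $R_i$ slightly above $\gamma_i\chi_i$. ∎

By Eq. 6, nerves can approach this minimum only by approaching one composition, which has rate $\gamma_i\chi_i$ at speed $\chi_i$. Each axon of that speed has radius and rate proportional to $\chi_i$. Hence **the optimal radii are proportional to the positive Lyapunov exponents, and the number of axons of each radius is proportional to the partial dimension.**

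A uniform nerve needs $\lambda\ge\chi_*h_p$, where $\chi_*$ is the largest exponent with positive partial dimension. Under the assumptions of the corollary, there is therefore a strict DESS whenever two partial dimensions are positive.

### Balancing an unstable plant

The same law holds for feedback against persistent worst-case disturbances. This addresses the question, raised in [1], of how unstable poles affect the link between component and system SATs. Consider

$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0,\quad |w(t)|\le1, \tag{7}
$$

with $(A,B)$ stabilizable. The sender observes $x$, and $u(t)$ depends on the bits delivered by time $t$. Let $\chi_1>\dots>\chi_p$, with $p\ge1$, be the distinct positive log-moduli of the eigenvalues of $A$. Let $\gamma_i$ be their algebraic multiplicities, and define $h_k$ by Eq. 1.

**Theorem 2.** *If, for arbitrarily large $L$, some controller guarantees $\sup_t|x(t)|\le2^L$ for all disturbances, then Eq. 4 holds. If Eq. 5 holds, such controllers exist for all large $L$.*

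The least area is again $\sum_i\gamma_i\chi_i^2$. For one pole with exponent $\chi$ and $n\ge2$ poles with exponent $\chi/\sqrt n$, this is $2\chi^2$. A uniform nerve needs $(1+\sqrt n)\chi^2$, so the saving from diversity is unbounded.

## Discussion

### Comparisons with previous studies

*Diversity and layering.* The area law and the DESS hypothesis come from [1, 2]. There, warning times are parameters of the environment. Here they are the predictability horizons $L/\chi_i$ of its dynamics. That different features of a flow have different horizons is an idea going back to Lorenz [10]. The plant in [1] has no positive exponent, so our results complement its finite-delay bounds and do not contain them.

*Data-rate theorems.* The thresholds for linear plants [5, 6] and for nonlinear estimation [7, 8] concern one total rate. The closest to our criterion is that of Kawan and Yüksel [7], which involves the Kolmogorov–Sinai entropy. Theorem 1 resolves this entropy by delay. Sahai and Mitter [11] showed that different unstable eigenvalues need different reliabilities from a noisy channel, and their result is the nearest precedent for Theorem 2. Maity et al. [12] optimize the choice among links whose price depends on delay.

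*Smooth ergodic theory.* The partial entropies, Eq. 1 and the partitions we use are due to Ledrappier and Young [9]. The masses of small balls and of exponentially small Bowen balls are studied in [13–15]. The Proposition below is a formula of this kind for several observations, taken at different times and with different shapes. Our codes combine it with Slepian–Wolf binning [16].

### Assumptions and limitations

The theorems are asymptotic, and we obtain no rate of convergence. The dynamics are known, the axons are noiseless, one sender feeds all classes, and computation is free. In Theorem 1 the uncertainty comes from the initial state and the sensor. Persistent disturbances of the state are covered only for linear plants.

When both $m$ and $p$ are at least 3, sufficiency is proved only for $\beta\ge\beta_0$. An intermediate layer in our construction must predict the linearized dynamics across its own delay. Whether Eq. 5 suffices for smaller $\beta$ remains open. The predicted compositions have not been compared with anatomical data.

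## Conclusions

In the regimes treated here, a task requires a rate at each speed, and the Lyapunov exponents and partial dimensions determine that requirement. The cheapest nerve has one layer for each positive exponent that carries entropy. Its total rate is $\sum_i\gamma_i\chi_i$ and its area is $\sum_i\gamma_i\chi_i^2$.

## Materials and Methods

We assign $p$ forecast horizons to each quantized observation. The main step shows that advancing the $i$th horizon costs $\gamma_i\chi_i$ bits per time step. Both parts of Theorem 1 follow from this accounting.

### Notation and standard facts

Times of the form $sL$ are rounded to integers. The letter $C$ denotes constants independent of $L$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

For discrete $U$, let $J(U\mid V)$ be minus the logarithm of the conditional probability of its observed value. This quantity obeys the chain rule and has mean $H(U\mid V)$. Markov's inequality gives

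$$
\Pr\{J(U\mid V,W)>J(U\mid V)+z\}\le2^{-z}. \tag{8}
$$

Compose $f$ with nearest-point projection onto $M$, and extend the result from a neighborhood of $M$ to a compactly supported $C^2$ map. Let $A_c$ be the derivative of its $T$th iterate at $c\in M$. Thus $A_c$ is orthogonal projection onto $T_cM$ followed by $Df^T(c)$. By the chain rule there is $K\ge2$ such that $f$ is $K$-Lipschitz and, for all $T\ge1$ and $x,x',c\in M$,

$$
\begin{aligned}
|x'_T-x_T-A_c(x'-x)|&\le K^T|x'-x|\,(|x-c|+|x'-c|),\\
\|A_c-A_x\|&\le K^T|c-x|.
\end{aligned} \tag{9}
$$

We take $\beta_0=2\log K/\chi_p$.

*Unstable manifolds* [9, 17, 18]. Let $1\le k\le p$. For almost every $x$, the points $x'$ with

$$
\limsup_{n\to\infty}\frac1n\log|x_{-n}-x'_{-n}|<-\chi_{k+1}
$$

form a manifold $W^k(x)$, on which this upper limit is at most $-\chi_k$. There is a measurable partition $\zeta^k$ whose atom at $x$ is a neighborhood of $x$ in $W^k(x)$. Writing $\zeta^k_t$ for the atom of $x_t$, it has these properties:

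- The $\zeta^k_t$ become finer as $t$ increases, and they generate the Borel sets modulo null sets.
- For almost every $x$, each $x'\in W^k(x)$ shares $\zeta^k_t$ with $x$ for all sufficiently negative $t$.
- $H(\zeta^k_0\mid\zeta^k_{-1})=h_k$.

*Lyapunov charts* [9]. For each small $\eta>0$ there is a measurable function $\ell\ge1$ with $\ell(x_{\pm1})\le2^\eta\ell(x)$, together with tangent norms satisfying $|v|\le\|v\|\le\ell(x)|v|$, for which the following holds.

Given $0\le k\le p$, write $v=v^++v^-$. Here $v^+$ lies in the Oseledets spaces of $\chi_1,\dots,\chi_k$, and $v^-$ lies in the remaining ones. Then $\|v\|=\max(\|v^+\|,\|v^-\|)$ and $\|Df\,v^-\|\le2^{\chi_{k+1}+\eta}\|v^-\|$.

Say that $x'$ is *in the chart* of $x$ if $|x-x'|\le\ell(x)^{-2}$. In that case the vectors $v_j=\exp_{x_j}^{-1}x'_j$ satisfy $|x-x'|\le\|v_0\|\le\ell(x)|x-x'|$ and

$$
\begin{aligned}
\|v_1^-\|&\le2^{\chi_{k+1}+\eta}\|v_0\|,\\
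\|v_1^+\|&\ge2^{\chi_k-\eta}\|v_0\|\quad\text{if }k\ge1\text{ and }\|v_0^+\|\ge\|v_0^-\|.
\end{aligned} \tag{10}
$$

We assume $2\eta<\min_k(\chi_k-\chi_{k+1})$. Constants in $O(\eta)$ never depend on $\eta$.

### An auxiliary itinerary

Within each atom of $\zeta^k_{-1}$, rank the atoms of $\zeta^k_0$ by decreasing conditional mass. The rank $Q^k$ satisfies $\mathbb E\log Q^k\le h_k$, so it has finite entropy. Moreover $\zeta^k_t=\zeta^k_{t-1}\vee Q^k_t$, where $Q^k_t=Q^k(x_t)$.

Following Mañé [19], fix a set $\Lambda=\{\ell\le\ell_0\}$ of positive measure. Cut the part of $\Lambda$ with return time $n$ into $2^{O(n)}$ pieces of diameter at most $\ell_0^{-2}(2^{2\eta}K)^{-n}$. Return times have finite mean, so these pieces and $M\setminus\Lambda$ form a partition of finite entropy.

Let $P$ be the join of this partition with $Q^1,\dots,Q^p$. Write $P_t$ for the cell of $x_t$, and $P_I=(P_t)_{t\in I}$.

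**Lemma 1.** *Fix $c>0$ and a time $j_0$, which may depend on $L$. With probability tending to one, $x$ has the following property. If $|x_{j_0}-x'_{j_0}|\le2^{-cL}$ and $x'$ shares $P_{[j_0,t]}$ with $x$, then for $1\le k\le p$ and $j_0\le j\le t$,*

$$
|x_j-x'_j|\le\max\Big\{2^{-(\chi_k-\eta)(t-j)},\ 2^{(\chi_{k+1}+\eta)(j-j_0)}\|v^-_{j_0}\|\Big\}. \tag{11}
$$

*Also, for almost every $x$ and every $x'$ with $\ell(x)^3\,2^{(\chi_1+3\eta)n}|x-x'|\le1$,*

$$
|x_n-x'_n|\le\ell(x)\,2^{(\chi_1+\eta)n}|x-x'|. \tag{12}
$$

*Proof.* Both $\ell(x_{j_0})$ and the wait for the first visit to $\Lambda$ after $j_0$ are $O_P(1)$. With probability tending to one, $x'_j$ therefore stays in the chart of $x_j$ until that visit. The diameters chosen for $P$ then keep it in the chart through time $t$. In particular $\|v_t\|\le1$.

If $\|v_j^+\|\ge\|v_j^-\|$, Eq. 10 preserves this inequality up to time $t$ and gives the first bound in Eq. 11. Otherwise $v^-$ dominated at all times from $j_0$ to $j$, which gives the second bound.

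Eq. 12 follows by induction from Eq. 10 with $k=0$. Its hypothesis keeps the pair in the charts. ∎

### Labels and their horizons

A *label* is a quantized observation of one of the two kinds below. Each grid has a uniformly random shift, independent of $x$. Different labels may share shifts. All entropies and all quantities $J$ are conditional on the shifts.

A *cube label* with time $s$ and exponent $r>0$ is the cell of $x_{sL}$ in a cubic grid whose side is a fixed multiple of $2^{-rL}$. Its horizons are

$$
\theta_k=s+r/\chi_k .
$$

A *box label* has time $s$, look-ahead $\tau>0$ and exponents $r>q\ge2\tau\log K$. Put $T=\tau L$, $\Delta=2^{-qL}$ and $\Delta'=2^{-rL}$, so that $K^{2T}\Delta\le C$. Start with a cubic grid of side $\Delta$. In each cube that meets $M$, choose a point $c\in M$. Let $\sigma_i$ and $e_i$ be the singular values and right singular vectors of $A_c$. Subdivide the cube by an independently shifted grid of width

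$$
w_i=\max\{\Delta',\ \Delta/\max(1,\sigma_i)\}
$$

along $e_i$. The label is the resulting cell of $x_{sL}$. Its horizons are

$$
\theta_k=s+\min\{r/\chi_k,\ \tau+q/\chi_k\}.
$$

The *reference time* $j_0$ is $sL$ for a cube and $(s+\tau)L$ for a box. Since $\chi_1\le\log K$, both kinds satisfy $j_0/L<\theta_1<\dots<\theta_p$. If all widths of a label are at least $w$, a ball of radius $\rho\ge w$ meets at most $(C\rho/w)^d$ of its cells.

A *family* $\mathcal F$ is a fixed finite collection of labels. Put

$$
\theta_k(\mathcal F)=\max_{Y\in\mathcal F}\theta_k(Y),\qquad
\Phi(\mathcal F)=\sum_k\gamma_k\chi_k\,\theta_k(\mathcal F).
$$

A family is *connected* if every label later than the earliest time is taken before the horizon $\theta_1$ of some strictly earlier label. An *extended family* may also contain versions of its cube labels at any finite sets of earlier integer times. These additions do not change its horizons.

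**Lemma 2.**

**(a)** *For an extended family and $t=(\theta_k(\mathcal F)+\sigma)L$ with $\sigma>0$, we have $J(\mathcal F\mid\zeta^k_t)\to0$ in probability, uniformly over the extension.*

**(b)** *Two points with the same label are exponentially close in $L$ from the time of the label to its reference time $j_0$. There is $C_1$, independent of $\eta$, such that for $0\le k<p$ and $j_0\le t\le(\theta_{k+1}-C_1\eta)L$,*

$$
2^{(\chi_{k+1}+3\eta)(t-j_0)}\|v^-_{j_0}\|\le C\big(\ell(x_{sL})+\ell(x_{j_0})\big)2^{-\eta L}. \tag{13}
$$

*Proof.* (a) Let $x'$ be a conditionally independent copy of $x$ given $\zeta^k_t$, independent of the shifts. For each $\sigma'>0$,

$$
D=\sup_{n\ge0}2^{(\chi_k-\sigma')n}|x_{t-n}-x'_{t-n}|
$$

is almost surely finite, and its law does not depend on $L$. Take $\sigma'$ small. A shifted one-dimensional grid separates two points with probability at most their distance divided by its width.

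For a cube label this ratio is at most $CD2^{-cL}$, for some $c>0$. Its earlier versions add a geometric series.

The same estimate covers a box with $\theta_k=s+r/\chi_k$. For a box with $\theta_k=s+\tau+q/\chi_k$, the distances at times $sL$ and $sL+T$ are at most $CD\Delta2^{-cL}$. Put $z=x'_{sL}-x_{sL}$. If the points share a cube, Eq. 9 gives the same bound for $|A_cz|$. Hence

$$
|\langle z,e_i\rangle|/w_i\le\max(|z|,|A_cz|)/\Delta\le CD2^{-cL}.
$$

It follows that $\Pr\{\mathcal F(x)=\mathcal F(x')\}\to1$. This probability equals $\mathbb E\,2^{-J(\mathcal F\mid\zeta^k_t)}$.

(b) Take $s=0$. For a cube, $\|v_0^-\|\le C\ell(x)2^{-rL}$.

For a box, the distance up to time $T$ is at most $CK^T\Delta\le C\Delta^{1/2}$. Write $x'-x=z'+z''$, where $z'$ contains the coordinates with $w_i=\Delta'$. Then $|z'|\le C\Delta'$ and $|A_cz''|\le C\Delta$. Eq. 9 gives $x'_T-x_T=A_xz'+O(\Delta)$. The vector $v_T$ differs from $x'_T-x_T$ by $O(K^{2T}\Delta^2)=O(\Delta)$. Therefore

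$$
\|v_T^-\|\le C\ell(x)2^{(\chi_{k+1}+\eta)T}\Delta'+C\ell(x_T)\Delta .
$$

In both cases, substituting the definition of $\theta_{k+1}$ gives Eq. 13 for large enough $C_1$. ∎

### The information in a forecast

**Lemma 3.** *Let $a>\theta_p(\mathcal F)$ and $X=P_{[0,aL)}$.*

**(a)** *For an extended family with $\theta_1(\mathcal F)>0$, uniformly over the extension,*

$$
J(X\mid\mathcal F)\ge\big(ah_p-\Phi(\mathcal F)\big)L-o_P(L).
$$

**(b)** *For a connected family with earliest time $0$, and small $\eta$,*

$$
H(X\mid\mathcal F)\le\big(ah_p-\Phi(\mathcal F)+O(\eta)\big)L+o(L).
$$

*Proof.* Write $\theta_k=\theta_k(\mathcal F)$ and $\theta_{p+1}=a$. Then

$$
ah_p-\Phi(\mathcal F)=\sum_{k=1}^ph_k(\theta_{k+1}-\theta_k).
$$

Since $H(P)<\infty$ and the $\zeta^k_n$ generate, we also have

$$
H(P_{[0,n]}\mid\zeta^k_n)\le\sum_{j=0}^nH(P_0\mid\zeta^k_j)=o(n). \tag{14}
$$

(a) For small $\sigma>0$, put $t_k=(\theta_k+\sigma)L$ and $t_{p+1}=aL$. Let $X_k=P_{[t_k,t_{k+1})}$ and $V_k=(\mathcal F,P_{[0,t_k)})$. The chain rule gives $J(X\mid\mathcal F)\ge\sum_kJ(X_k\mid V_k)$.

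Fix $k$ and put $\zeta=\zeta^k_{t_k-1}$. Lemma 2(a) and Eq. 14 give $J(V_k\mid\zeta)=o_P(L)$. By Eq. 8, and because $P$ refines $Q^k$,

$$
\begin{aligned}
J(X_k\mid V_k)&\ge J(X_k,V_k\mid\zeta)-J(V_k\mid\zeta)-O_P(1)\\
&\ge\sum_{t_k\le t<t_{k+1}}J(Q^k_t\mid\zeta^k_{t-1})-o_P(L).
\end{aligned}
$$

By the ergodic theorem, the sum is $h_k(t_{k+1}-t_k)+o_P(L)$. Add over $k$ and let $\sigma\to0$.

(b) For $z\in(0,a)$ and $t=\lfloor zL\rfloor$, put

$$
H_L(z)=H(P_{t+1}\mid P_{[0,t]},\mathcal F)\le H(P).
$$

Always $\limsup_LH_L(z)\le h_p$, because the entropy rate of $P$ is at most $h_p$. We claim that, for $0\le k<p$ and all but finitely many $z<\theta_{k+1}-C_1\eta$,

$$
\limsup_LH_L(z)\le h_k. \tag{15}
$$

Integrating in $z$, with the reverse Fatou lemma, will then prove (b).

Let $x'$ be a conditionally independent copy of $x$ given $P_{[0,t]}$, $\mathcal F$ and the shifts. Let $\nu$ be any weak limit of the laws of $(x_t,x'_t)$. All these laws have both marginals equal to $\mu$. Approximating indicators in $L^1(\mu)$ by continuous functions shows that the convergence holds on every measurable rectangle. Hence, for every countable partition, the probability that the two points share a cell converges to its value under $\nu$.

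First suppose that $z<\theta_1-C_1\eta$ and that $z$ is not the time of a label. By connectedness, for small $\eta$, some label $Y$ with time $s$ satisfies $s<z<\theta_1(Y)-C_1\eta$. Lemma 2(b) and Eq. 12 give $|x_t-x'_t|\to0$ in probability. So $\nu$-almost every pair shares an atom of the partition into points, which we call $\zeta^0_0$.

Now suppose that $\theta_1-C_1\eta\le z<\theta_{k+1}-C_1\eta$, with $k\ge1$. For small $\eta$, the time $t$ exceeds every reference time by a positive multiple of $L$. Apply Eqs. 11 and 13 to a label attaining $\theta_{k+1}$. For each fixed $n$,

$$
\Pr\{|x_{t-n}-x'_{t-n}|\le2^{-(\chi_k-\eta)n}\}\to1.
$$

These conditions are closed, so $\nu$-almost every pair lies on one manifold $W^k$. The pair therefore shares $\zeta^k_{-n}$ for some $n$. It also shares every $P_{-j}$ with $j\ge0$, and hence every $Q^k_{-j}$. Thus it shares $\zeta^k_0$.

In either case, let $\alpha$ be a finite partition coarser than $\zeta^k_0$, with $k=0$ in the first case. We have shown that $\Pr\{\alpha(x_t)\ne\alpha(x'_t)\}\to0$. Fano's inequality gives $H(\alpha(x_t)\mid P_{[0,t]},\mathcal F)\to0$. Hence, for every $n$,

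$$
\limsup_LH_L(z)\le H(P_1\mid P_{[-n,0]},\alpha).
$$

As $n\to\infty$ and $\alpha$ increases to $\zeta^k_0$, the right side decreases to $H_*=H(P_1\mid P_{(-\infty,0]},\zeta^k_0)$. For $k=0$ this is zero. For $k\ge1$, since $P$ refines $Q^k$, stationarity and Eq. 14 give

$$
\begin{aligned}
nH_*&=H(P_{[1,n]}\mid P_{(-\infty,0]},\zeta^k_0)\\
&\le H(\zeta^k_n\mid\zeta^k_0)+H(P_{[1,n]}\mid\zeta^k_n)=nh_k+o(n).
\end{aligned}
$$

This proves Eq. 15. ∎

We can now eliminate the auxiliary itinerary.

**Proposition.** *Let $\mathcal F$ be a connected family whose earliest label $Y_0$ is a cube of side $2^{-rL}$. Suppose that no label in $\mathcal F$ has a smaller width. Then*

$$
J(\mathcal F\mid Y_0)=\big(\Phi(\mathcal F)-\Phi(Y_0)\big)L+o_P(L). \tag{16}
$$

*Proof.* Take the time of $Y_0$ to be zero. Choose $a>\theta_p(\mathcal F)$ with $\chi_p(a-s)>2r$ for every label time $s$. With $X$ as in Lemma 3, the chain rule gives

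$$
J(\mathcal F\mid Y_0)=J(X\mid Y_0)-J(X\mid\mathcal F)+J(\mathcal F\mid Y_0,X).
$$

Since $J\ge0$, the two parts of Lemma 3 together imply

$$
\limsup_L\mathbb E\,\big|J(X\mid\mathcal F)/L-ah_p+\Phi(\mathcal F)\big|=O(\eta).
$$

The same holds for $Y_0$.

For the last term, use Eq. 11 with $k=p$ and $j_0=0$. With probability tending to one, all points that share $(Y_0,X)$ with $x$ lie within $2^{-rL+O(\eta)L}$ of it at every label time. On such an atom, $\mathcal F$ takes at most $S=2^{O(\eta)L}$ values. The values of conditional probability below $2^{-\eta L}/S$ have total mass at most $2^{-\eta L}$. So $J(\mathcal F\mid Y_0,X)\le O(\eta)L$ with probability tending to one.

Neither side of Eq. 16 depends on $\eta$, so we may let $\eta\to0$. ∎

### Proof of Theorem 1(a)

Fix $k$. Call a class *fast* if $\tau_j\le1/\chi_k$, and let $R_f$ be the total fast rate. Choose $\tau>1/\chi_k$ that is no larger than any of the other $\tau_j$. Choose

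$$
0<\kappa<\min\{\tau-1/\chi_k,\ \beta/\chi_1\}
$$

with $\tau/\kappa$ not an integer. Put $T=\lceil\tau L\rceil$ and $N=\lfloor\kappa L\rfloor$.

Let $y_t$ be the center of the cell of $x_t$ in a grid of side $\varepsilon/\sqrt d$, shifted independently at each time. The errors $y_t-x_t$ are independent and uniform on a cube, and they are independent of $x$. Each $y_t$ is a cube label with exponent $\beta+1$.

Consider the first $\bar nN$ time steps, and let $F$ consist of all fast bits sent during them. Choose $0\le t_0<N$ so that the average failure probability at the times $t_n=t_0+nN$, for $n<\bar n$, is at most the overall average. Let $Z_n$ be a cube label of side $\delta$ at time $t_n$, and put

$$
V_n=(Z_0,\dots,Z_{n-1},\ y_0,\dots,y_{t_n-T}).
$$

The output $\hat x_{t_n}$ is a function of $(F,V_n)$. An output within $\delta$ of the target leaves boundedly many possibilities for $Z_n$. Hence

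$$
H(Z_n\mid F,V_n)\le C+CL\Pr\{|\hat x_{t_n}-x_{t_n}|>\delta\}. \tag{17}
$$

Since $V_{n+1}$ contains $(V_n,Z_n)$, the chain rule gives

$$
R_f\,\bar nN\ge H(F)\ge\sum_{n<\bar n}\big[H(Z_n\mid V_n)-H(Z_n\mid F,V_n)\big]. \tag{18}
$$

Fix $n$ with $t_n\ge T$, and move the time origin to $t_n-T$. Let $\mathcal F$ consist of the last observation $y$ in $V_n$ and the labels $Z$ with times in $[0,T]$. This family is connected, because its gaps are at most $\kappa<\beta/\chi_1$. It is contained in $(V_n,Z_n)$, and $V_n$ is an extended family. Their horizons are

$$
\theta_i(\mathcal F)=\frac\beta{\chi_i}+\max\Big\{\frac1{\chi_i},\tau\Big\},\qquad
\theta_i(V_n)=\frac\beta{\chi_i}+\max\Big\{\frac1{\chi_i},\tau-\kappa\Big\}.
$$

The difference is $\kappa$ for $i\le k$ and is nonnegative for $i>k$. Lemma 3 now gives, uniformly in $n$ and $t_0$,

$$
H(Z_n\mid V_n)\ge H(X\mid V_n)-H(X\mid\mathcal F)\ge\big(\kappa h_k-O(\eta)-o(1)\big)L.
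$$

Insert this bound and Eq. 17 into Eq. 18. Let $\bar n\to\infty$, then $L\to\infty$, and then $\eta\to0$. The result is $R_f\ge h_k$. ∎

### Proof of Theorem 1(b)

*Allocating the rates.* Let $j(i)$ be the slowest class with $\tau_j<1/\chi_i$, which exists by Eq. 5. Discard the classes beyond $j(p)$. By making bits wait, merge each remaining class into the first class of the form $j(i)$ at or beyond it. This preserves Eq. 5 and leaves at most $\min(m,p)$ classes.

If only one class remains, split it in two by making half its bits wait slightly longer. Relabel the classes $1,\dots,m$, so that $m\ge2$ and $\tau_1<1/\chi_1$, and recompute $j(i)$. Put

$$
\rho_j=\sum_{i:\ j(i)=j}\gamma_i\chi_i .
$$

By Eq. 5, every partial sum $R_1+\dots+R_j$ strictly exceeds $\rho_1+\dots+\rho_j$. A faster class can carry traffic for a slower one. We may therefore assume that class $j$ has rate $\rho_j+4c$, for some $c>0$.

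*Choosing the labels.* Take $0<\sigma<1/2$ so small that $\tau_j\chi_i<1$ implies $\tau_j\chi_i<1-2\sigma$. Put $q=\beta+\sigma$ and $r=\beta+1-\sigma$. Choose

$$
0<\kappa<\sigma/(2\log K)
$$

with $\tau_m/\kappa$ not an integer, and set $N=\lfloor\kappa L\rfloor$. In particular $\kappa<\sigma/\chi_1<q/\chi_1$. Round $n$ uses the following labels, with the same shifts in every round:

- $Y_1(n)$ is a cube of side $2^{-qL}$ at time $nN$.
- $Y_j(n)$, for $1<j<m$, is a box with exponents $q,r$ and look-ahead $\tau_j$ at time $nN-T_j$.
- $Y_m(n)$ is a cube of side $2^{-rL}$ at time $nN-T_m$.

The boxes require $q\ge2\tau_j\log K$. This follows from $\beta\ge\beta_0$ and $\tau_j<1/\chi_p$. It is the only use of $\beta_0$, and there are no boxes when $m=2$.

The horizons are $\theta_i(Y_j(n))=n\kappa+q/\chi_i+d_{ij}$, where

$$
d_{ij}=\min\Big\{0,\frac{1-2\sigma}{\chi_i}-\tau_j\Big\}\quad(j<m),\qquad
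d_{im}=\frac{1-2\sigma}{\chi_i}-\tau_m .
$$

For each $i$, the maximum of $d_{ij}$ is nonnegative and is attained at $j(i)$. For $j>j(i)$ we have $d_{ij}\le-2\sigma/\chi_i<-\kappa$.

Starting from round $n-1$, add the labels of round $n$ in the order $m,m-1,\dots,1$. The $i$th horizon then moves exactly once: it advances by $\kappa$ when $Y_{j(i)}(n)$ is added.

Let $\mathcal W_j(n)$ consist of:

- all labels of round $n-1$;
- the earlier labels $Y_1(n')$ taken after the time of $Y_m(n-1)$;
- the labels $Y_{j'}(n)$ with $j'>j$.

With or without $Y_j(n)$, this family has gaps of at most $\kappa$, so it is connected. Its earliest label is $Y_m(n-1)$. Applying the Proposition to both families and subtracting gives

$$
J\big(Y_j(n)\mid\mathcal W_j(n)\big)=\rho_jN+o_P(L). \tag{19}
$$

*Computing the labels.* At time $nN-T_j$ the sender computes its version of $Y_j(n)$. For $j\ge2$, it takes the cell of its current observation, with a default value if that cell misses $M$. This is correct for every admissible noise unless the target is within $\varepsilon$ of a cell wall. That event has probability $O(2^{-\sigma L})$.

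For $j=1$, it projects the observation onto $M$ and applies $f^{T_1}$. By Eq. 12 with small $\eta$, the forecast error is $O_P(2^{-(q+\sigma)L})$, uniformly over the noise. The resulting cube is again correct with probability tending to one.

*Sending the labels.* During the next $N$ steps, class $j$ sends a uniformly random hash of the sender's label, of length $\lceil(\rho_j+2c)N\rceil$. The same hash functions are used in every round. All hashes for round $n$ arrive by time $(n+1)N$.

The receiver decodes in the order $m,\dots,1$. It searches among the values that have probability at least $2^{-(\rho_j+c)N}$ given $\mathcal W_j(n)$. By Eq. 19, this list contains the true label with probability tending to one. Another member of the list has the same hash with probability at most $2^{-cN}$.

Call a round *good* if its labels and those in its families $\mathcal W_j(n)$ are computed correctly for every admissible noise, and the decoding above succeeds on the true labels. After finitely many initial rounds, the probability of a bad round does not depend on $n$. This is also true conditionally on the shifts and hashes. The probability tends to zero with $L$, so we can fix shifts and hashes for which it still does.

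*Preventing error propagation.* At time $nN-T_1$ the sender knows all its labels through round $n$. It simulates the decoder, using its own labels for the earlier rounds, and sends a flag on class 1 that says whether the result is correct. If the result is wrong, or the required earlier rounds do not exist, it puts the labels of round $n$ verbatim into a queue. Class 1 serves this queue at rate $c$. The receiver thus recovers every label of the sender exactly, although sometimes late.

A verbatim message has $O(L)$ bits, so it occupies the queue for a number of rounds bounded independently of $L$. Only bad rounds are flagged. Round $n$ is decoded by time $(n+1)N$ whenever the queue is empty at the end of its sending period. The number of late rounds is therefore at most a constant times the number of bad rounds.

*Producing the output.* During $[(n+1)N,(n+2)N)$, the receiver outputs the appropriate iterates of a point of $M$ in the cube $Y_1(n)$. If round $n$ is good and on time, the error is at most

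$$
\sqrt d\,2^{-qL}K^{2N}\le\delta
$$

for large $L$. The expected fraction of all other rounds tends to zero, uniformly over the noise. This proves Eq. 3. ∎

### Proof of Theorem 2

Put $z(t)=\sum_{s<t}A^{t-1-s}w(s)$. The difference $x(t+1)-z(t+1)$ is a function of the bits delivered by time $t$. The sender knows these bits, so it can compute $z$.

*Necessity.* Fix $k$, and choose the fast classes and $T=\lceil\tau L\rceil$ as in the proof of Theorem 1(a). Let $V$ be the real invariant subspace for the eigenvalues of modulus at least $2^{\chi_k}$, and let $A_V$ be the restriction of $A$ to it. Draw the $w(s)$ independently and uniformly from the unit ball of $V$. Define

$$
S_s=\sum_{j\ge0}A_V^{-j}w(s+j)=w(s)+A_V^{-1}S_{s+1}.
$$

These variables have a common bounded density with bounded support. Writing $\mathsf h$ for differential entropy,

$$
I(w(s);S_s)=\mathsf h(S_s)-\mathsf h(A_V^{-1}S_{s+1})=\log|\det A_V|=h_k .
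$$

Let $F$ consist of the fast bits sent before time $n+T$, and let $s<n$. Every other bit delivered by time $s+T-1$ was sent before time $s$. Hence $F$ and $w(0),\dots,w(s-1)$ determine $z(s+T)$ to within $2^L$.

Project this estimate onto $V$, subtract the contribution of $w(0),\dots,w(s-1)$, and apply $A_V^{-(T-1)}$. The result estimates $S_s$ with error at most $2^{L-\chi_kT+o(L)}$, which tends to zero. Mutual information is lower semicontinuous under weak convergence, and the $w(s)$ are independent. Therefore, uniformly in $s$ and $n$,

$$
I\big(w(s);F\mid w(0),\dots,w(s-1)\big)\ge h_k-o(1).
$$

Summing over $s<n$ gives $R_f(n+T)\ge n(h_k-o(1))$. Let $n\to\infty$ and then $L\to\infty$.

*Sufficiency.* Allocate the fastest capacity first. By Eq. 5, for some $c\in(0,1)$, the invariant subspace of each $\chi_i$ can be given a channel with rate above $\gamma_i\chi_i$ and delay at most $(1-c)L/\chi_i$. A positive rate remains for the eigenvalues on the unit circle.

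A linear system with bounded disturbances and known initial state can be estimated with bounded error over an undelayed channel, at any rate above the sum of its positive log-moduli [5]. Apply this result to each of these components of $z$, and extrapolate across the delay. The error in each unstable component is at most $2^{(1-c)L+o(L)}$. The error on the unit circle is polynomial in $L$. The stable component is bounded and needs no bits.

Adding the known difference $x-z$ gives an estimate $\hat x$ with error at most $2^{(1-c)L+o(L)}$. Choose $G$ so that $A+BG$ is stable, and set $u=G\hat x$. Then $\sup_t|x(t)|\le2^{(1-c)L+o(L)}\le2^L$ for large $L$. ∎
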